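# The Exact Power of Knowing Horizons in One-Way Trading: Optimal Competitive Ratios for Windows and Arbitrary Horizon Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal competitive ratio of the One-way Trading Problem (OTP) when the horizon is known to lie in a given set. For a window between an earliest and a latest horizon, the best previous algorithm, ErLHA, was known to be optimal only within its own parametric family and in boundary cases. We propose the Set Horizon Algorithm (SHA) and prove three results. (i) SHA is optimal among all randomized algorithms for every finite horizon set, even when different horizons carry different targets. (ii) For every window, the optimal ratio has an explicit variational formula, which reduces to a closed form beyond a sharp threshold on the width. We identify exactly when ErLHA is optimal, and show that its additive loss is unbounded. (iii) With $k$ candidate horizons and a large fluctuation ratio $\theta$, the worst-case optimal ratio is $\ln\theta-\ln^{(k+1)}\theta+o(1)$, where $\ln^{(j)}$ is the $j$-fold logarithm.

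## 1 Introduction

In the One-way Trading Problem (OTP), a trader converts one dollar into yen at exchange rates in $[L,U]$ that are revealed one by one. Conversions are final, and dollars left when the sequence stops are worthless. If the number $N$ of rates is unknown, the optimal competitive ratio is $1+\ln\theta$, where $\theta=U/L$ (Lin et al., 2019; Cao et al., 2020). If $N$ is known, the threat-based algorithm of El-Yaniv et al. (2001) is optimal.

Anonymous (2026) studied the intermediate problem OTP-ErL, in which the trader knows that $N^-\le N\le N^+$. Their Latest Horizon Algorithm (LHA) is optimal for $N^-=1$. Their main result is the Earliest-and-Latest Horizon Algorithm (ErLHA), which handles every window and has the best parameters within its two-phase design. Their lower bounds against arbitrary algorithms, however, cover only $N^-=1$, $N^-=N^+$, and the absence of a latest horizon. In particular, their asymptotic optimality theorem concerns $N^-\to1$.

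This leaves three questions. What is the optimal ratio for a general window? Does ErLHA attain it? What happens when the possible horizons do not form an interval? After fixing the model in Section 2, we answer them as follows.

(i) **OTP with a Horizon Set (OTP-S).** In Section 3, we propose the *Set Horizon Algorithm (SHA)* (Alg. 1) and prove that it is optimal for every finite horizon set (Theorems 1–2). This also characterizes all achievable horizon-dependent guarantees (Corollary 2).

(ii) **OTP with Earliest and Latest Horizons (OTP-ErL).** In Section 4, we give the optimal ratio for all $\theta$, $N^-$, and $N^+$ (Theorems 3–4). We determine exactly when it is smaller than the ratio of ErLHA (Theorem 5). For $\theta\ge4$, this holds whenever $N^-\ge2$ and $N^+\ge N^-+2$. The additive improvement over both ErLHA and LHA is unbounded (Theorem 6).

(iii) **OTP with $k$ Candidate Horizons (OTP-$k$).** In Section 5, we find the worst-case ratio over all sets of $k$ horizons (Theorem 7) and derive an iterated-logarithm law for it (Theorem 8).

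Appendix A discusses related work and the origins of the techniques we use.

## 2 Preliminaries

**OTP with a Horizon Set.** We rescale so that $L=1$ and $U=\theta>1$. The trader knows $\theta$ and a nonempty set $H$ of positive integers. An input is a sequence $I=(p_1,\dots,p_N)\in[1,\theta]^N$ with $N\in H$. After seeing $p_t$, the trader converts $x_t\ge0$ dollars, subject to $\sum_t x_t\le1$. The value of $N$ is revealed only after the last decision. We have $\mathrm{ALG}(I)=\sum_tp_tx_t$ and $\mathrm{OPT}(I)=\max_tp_t$.

Unless stated otherwise, $H$ is finite and $T=\max H$. OTP-ErL is the case $H=\{N^-,\dots,N^+\}$.

**Competitive Ratio.** Given positive weights $c=(c_s)_{s\in H}$, an algorithm is *$\alpha$-competitive for $(H,c)$* if
$$\alpha\,\mathbb E[\mathrm{ALG}(I)]\ge c_N\,\mathrm{OPT}(I)\quad\text{for every input } I. \tag{1}$$
Unit weights give the usual competitive ratio, and we then omit $c$.

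**Scaled State.** We multiply all amounts by $\alpha$, so that the trader starts with $\alpha$ dollars and must end with at least $c_N\mathrm{OPT}(I)$ yen. Let $b_t$ and $r_t$ be the dollars and yen held after slot $t$. We call $w_t=r_t+b_t$ the *secured wealth*. Initially $b_0=w_0=\alpha$. A conversion at rate $p_t$ satisfies
$$w_t+(p_t-1)b_t=w_{t-1}+(p_t-1)b_{t-1}. \tag{2}$$

**Known Results.** Following Anonymous (2026), put $f_0=0$ and $f_j(x)=j[1-(x/\theta)^{1/j}]$ for $j\ge1$. For a window, write
$$n=N^-,\qquad M=N^+-N^-,\qquad f=f_M,\qquad h(x)=x+f(x).$$

By their Theorems 2–4, LHA has ratio $\alpha_{\rm L}(N^+)=1+f_{N^+-1}(1)$, which is optimal for $n=1$. This ratio is below $1+\ln\theta$ and tends to it as $N^+\to\infty$. By their Theorem 11, ErLHA is optimal for $M=0$.

For $M\ge1$, their Eqs. (5)–(8) and Theorems 5–6 show that ErLHA has ratio exactly $\alpha_{\rm ErL}=h(q_0)$. Here $q_0=1$ if
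$$1-\frac1n\le\frac{f(1)}{\theta-1}. \tag{3}$$
Otherwise $q_0\in(1,\theta)$, and its defining equation rearranges to
$$\max_{y\in[q_0,\theta]}\frac{\sigma\,[G(y)h(y)+f(y)(y-q_0)]}{y}=h(q_0), \tag{4}$$
where
$$\sigma=\frac{\theta-h(q_0)}{\theta-q_0},\qquad G(y)=n\Big[1-\Big(\frac{q_0-1}{y-1}\Big)^{1/n}\Big].$$

## 3 OTP-S: Optimality for Every Horizon Set

We design SHA in Section 3.1, prove its optimality in Section 3.2, and draw consequences in Section 3.3.

### 3.1 The Set Horizon Algorithm (SHA): A Reserve Approach

After showing a rate $p$, the adversary can hold the rate at $1$ until any later horizon $s$. It can then stop, or it can raise the rate again. The secured wealth stays constant during the wait. It must therefore cover both the yen due at $s$ and a ***reserve*** of dollars for the slots after $s$.

We compute these requirements backwards. Set $B_T\equiv0$. For $t=T,\dots,1$, $p\in[1,\theta]$, and $w\in\mathbb R$, define
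$$g_t(p)=\min\{w:\ w-B_s(w)\ge c_sp\ \text{ for all } s\in H,\ s\ge t\}, \tag{5}$$
$$d_t(p)=g_t(p)+(p-1)B_t(g_t(p)), \tag{6}$$
$$B_{t-1}(w)=\min\{b\ge0:\ w+(p-1)b\ge d_t(p)\ \text{ for all }p\in[1,\theta]\}, \tag{7}$$
with $\min\emptyset=+\infty$. Thus $g_t(p)$ is the wealth target at rate $p$, and $B_t(w)$ is the reserve at wealth $w$. Define
$$\alpha^*(H,c)=\sup_{p\in[1,\theta]}\frac{d_1(p)}p=\min\{a:\ B_0(a)\le a\}. \tag{8}$$
The two expressions agree by (7).

> **Algorithm 1** Set Horizon Algorithm (SHA)
>
> 1. **Initialize:** $\alpha\leftarrow\alpha^*(H,c)$, $b_0\leftarrow\alpha$, $w_0\leftarrow\alpha$.
> 2. **for** each slot $t$ in which a rate $p_t$ arrives **do**
> 3. $\quad v_t\leftarrow\max\{w_{t-1},g_t(p_t)\}$ and $b_t\leftarrow B_t(v_t)$.
> 4. $\quad$Convert $x_t=(b_{t-1}-b_t)/\alpha$ dollars.
> 5. $\quad w_t\leftarrow w_{t-1}+(p_t-1)(b_{t-1}-b_t)$.
> 6. **end for**

For $p>1$, write
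$$\ell_{t,p}(w)=\frac{d_t(p)-w}{p-1}=\frac{g_t(p)-w}{p-1}+B_t(g_t(p)).$$

**Lemma 1.** *(Reserve Structure) The following hold for $1\le t\le T$.*

*(i) The functions $g_t$ and $d_t$ are well defined and bounded, and $g_t(p)$ is non-decreasing in $p$ and non-increasing in $t$. The function $B_{t-1}$ is convex, non-increasing, lower semicontinuous, and finite on $[g_t(1),\infty)$. Also, $B_{t-1}\ge B_t$.*

*(ii) For each $p$, the map $w\mapsto w+(p-1)B_t(w)$ is non-decreasing on $[g_t(p),\infty)$.*

*(iii) For $w\ge g_t(1)$, we have $B_{t-1}(w)=\max\{B_t(w),\ \sup_{p:\,g_t(p)>w}\ell_{t,p}(w)\}$.*

The proof is in Appendix B. Part (ii) is the key property: raising the wealth beyond its target costs at least as many dollars as it saves in reserve.

### 3.2 The Competitive Ratio and Optimality of SHA

**Theorem 1.** *(SHA Competitive Ratio) SHA is feasible and $\alpha^*(H,c)$-competitive for $(H,c)$.*

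**Theorem 2.** *(SHA Optimality) If a deterministic or randomized algorithm is $\alpha$-competitive for $(H,c)$, then $\alpha\ge\alpha^*(H,c)$.*

Both theorems are proved in Appendix C. Theorem 2 places no restriction on the structure of the algorithm.

### 3.3 The Power of a Horizon Set

**Corollary 1.** *(SHA Complexity) Let $\varepsilon>0$ and $K=1+\lfloor\ln\theta/\ln(1+\varepsilon)\rfloor$. With $O(TK^2)$ arithmetic operations, one can compute $\alpha^*(H,c)$ within a factor $1+\varepsilon$ and run a $(1+\varepsilon)\alpha^*(H,c)$-competitive algorithm.*

**Corollary 2.** *(Achievable Guarantees) Let $H$ be finite or infinite, and let $\rho_s\ge1$ for $s\in H$. One algorithm can have ratio at most $\rho_s$ on inputs of length $s$, for all $s\in H$, if and only if $\alpha^*(H',1/\rho)\le1$ for every nonempty finite initial segment $H'$ of $H$.*

**Corollary 3.** *(Useful Horizon Sets) For finite $H$, we have $\alpha_{\rm L}(|H|)\le\alpha^*(H)\le\alpha_{\rm L}(\max H)<1+\ln\theta$. For infinite $H$, the optimal ratio is $1+\ln\theta$.*

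The proofs are in Appendix D. With one target at a predicted horizon and a larger target elsewhere, Corollary 2 characterizes the consistency–robustness pairs for horizon predictions. Corollary 3 extends Theorem 1 of Anonymous (2026), which treats an earliest horizon alone, to every infinite set.

## 4 OTP-ErL: Improvement over ErLHA

We now solve the recursion for windows and compare the result with ErLHA. Write $\alpha^*_{\rm W}=\alpha^*(\{n,\dots,n+M\})$.

### 4.1 The Optimal Result in OTP-ErL

Put $\Gamma(x,x)=0$ and
$$\Gamma(x,y)=\frac{y-x+y\,[f(y)-f(x)]}{y-1}\qquad(1\le x<y\le\theta).$$

**Theorem 3.** *(Optimal Result for OTP-ErL) For all $\theta>1$, $n\ge1$, and $M\ge0$, the optimal competitive ratio of OTP-ErL is*
$$\alpha^*_{\rm W}=\sup_{1\le q_1\le\dots\le q_n\le\theta}\Big\{1+f(q_1)+\Big(1-\frac1{q_1}\Big)\sum_{i=2}^n\Gamma(q_{i-1},q_i)\Big\}. \tag{9}$$
*SHA attains it, with wealth target $g_t=h$ in all slots $t\le n$.*

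**Theorem 4.** *(Closed Form and Sharp Threshold) For $M\ge1$,*
$$\alpha^*_{\rm W}\ge1+M(1-\theta^{-1/M}),$$
*with equality if and only if $n(1-\theta^{-1/M})\le1$.*

**Corollary 4.** *(Distant Window) For fixed $\theta$ and $M\ge1$, the ratio $\alpha^*_{\rm W}$ is non-decreasing in $n$ and converges to*
$$\sup_{1<q\le\theta}\Big\{1+f(q)+\Big(1-\frac1q\Big)\int_q^\theta\frac{1-(y/\theta)^{1/M}}{y-1}\,dy\Big\}.$$

The proofs are in Appendix E. The bound in Theorem 4 equals $\alpha_{\rm L}(M+1)$. Hence, for a wide window (for example, $M\ge n\ln\theta$), the $n-1$ slots before the window give the adversary no advantage.

### 4.2 The Gap between ErLHA and the Optimum

**Theorem 5.** *(Exact Range of ErLHA Optimality) ErLHA is optimal if and only if $M\le1$ or (3) holds. In particular, $\alpha^*_{\rm W}<\alpha_{\rm ErL}$ whenever $\theta\ge4$, $n\ge2$, and $M\ge2$.*

For example, let $\theta=4$, $N^-=2$, and $N^+=4$. By Theorem 4, the optimal ratio is exactly $2$. The ratio of ErLHA is strictly larger, and that of LHA is about $2.11$.

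**Theorem 6.** *(Unbounded Improvement) Fix $D\ge2$, and let $n=\lceil(\ln\theta)^3\rceil$ and $M=\lceil(\ln\theta)^2/(2D)\rceil$. For all large $\theta$,*
$$\alpha^*_{\rm W}\le\ln\theta-\ln(D-1).$$
*In contrast, $\alpha_{\rm L}(N^+)-\ln\theta\to1$ and $\alpha_{\rm ErL}-\ln\theta\to+\infty$ as $\theta\to\infty$.*

Appendix F proves both theorems. The loss arises because ErLHA uses a constant trading coefficient before the window. It thereby pursues a chord of the convex target $h$ and converts too early. Theorem 6 shows that this can be worse than ignoring the window altogether.

## 5 OTP-$k$: An Iterated-Logarithm Law

Suppose that trading ends on one of $k$ announced dates. The best ratio that can be promised wherever these dates fall is
$$\alpha_k=\sup_{|H|=k}\alpha^*(H).$$
Let $z_0(w)=w$ for $w\le\theta$. Given $z_j$, let $u_j$ solve $z_j(u_j)=1$, and define
$$z_{j+1}(w)=w-\int_w^\theta\frac{dv}{z_j(v)-1},\qquad u_j<w\le\theta. \tag{10}$$

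**Theorem 7.** *(Optimal Result for OTP-$k$) The functions $z_j$ are well defined, and $\alpha_k$ is the unique zero of $z_k$. Over sets of size $k$, we have $\alpha^*(H)\to\alpha_k$ as $\min H$ and all gaps between consecutive horizons tend to infinity.*

**Theorem 8.** *(Iterated-Logarithm Law) For fixed $k\ge1$ and $\theta\to\infty$,*
$$\alpha_k=\ln\theta-\ln^{(k+1)}\theta+o(1).$$
*For every $\theta>1$, we have $\alpha_k\ge\ln\theta$ once $k\ge\ln^*\theta:=\min\{j:\ln^{(j)}\theta\le1\}$.*

The proofs are in Appendix G. For $k=1$, Theorem 7 gives the classical equation $\alpha=\ln\frac{\theta-1}{\alpha-1}$ (El-Yaniv et al., 2001). One known date thus saves about $\ln\ln\theta$ relative to $1+\ln\theta$. In the worst case, two candidate dates save only about $\ln\ln\ln\theta$, and $\ln^*\theta$ dates save at most $1$.

## 6 Conclusion and Future Work

SHA attains the optimal ratio for every finite horizon set. This settles OTP-ErL for all windows and shows how quickly the value of horizon information decays with the number of candidate dates. Our argument uses the fact that any amount can be converted in one slot, so the version with per-slot limits remains open.

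## A Related Works

### A.1 One-way Trading Problem

The closest work is Anonymous (2026). The window model, the functions $f_j$, and their derivation by the AM–GM inequality come from that paper. So does the idea of splitting the budget at the earliest horizon.

Guarding against a drop to the lowest rate is the threat principle of El-Yaniv et al. (2001), who also showed that averaging removes randomization. Converting just enough to maintain a target ratio also underlies CR-Pursuit (Lin et al., 2019). SHA extends the threat to drops that are followed by a recovery.

### A.2 Horizon Uncertainty and Predictions

Wang et al. (2025) treat known, notified, unknown, and predicted horizons. For predictions, they split the budget between two algorithms and obtain upper bounds on consistency and robustness. Corollary 2 gives a necessary and sufficient condition in the case without per-slot limits.

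Elenter et al. (2024) decide the feasibility of targets that depend on the maximum rate, whereas our targets depend on the horizon. Balseiro et al. (2023) study horizon windows with stochastic requests.

### A.3 Robust Hedging

Backward recursions for the capital needed to meet a target on every path are standard in robust hedging and in Burkholder's method; see Beiglböck & Nutz (2014). Recursion (5)–(7) is of this kind. Our contribution is its reduction to functions of one variable for this problem (Lemma 1), and its solution in Sections 4–5.

## B Proof of Lemma 1

*Proof.* **Part (i).** We use downward induction on $t$. For $s\ge t$, the function $w-B_s(w)$ is upper semicontinuous and at most $w$. It is finite for large $w$, and it grows at rate at least $1$ where it is finite. Hence the minimum in (5) exists. With $\bar c=\max_sc_s$, we also get
$$0\le g_t(p')-g_t(p)\le\bar c\,(p'-p)\qquad(p\le p').$$

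For $t<T$, the constraints defining $g_t$ include those defining $g_{t+1}$, so $g_t\ge g_{t+1}$. Thus $B_t(g_t(p))\le B_t(g_t(1))<\infty$, which is also clear for $t=T$. So $d_t$ is bounded.

Since $d_t(1)=g_t(1)$, Eq. (7) gives $B_{t-1}(w)=\infty$ for $w<g_t(1)$, and
$$B_{t-1}(w)=\max\Big\{0,\ \sup_{p>1}\ell_{t,p}(w)\Big\}\qquad(w\ge g_t(1)). \tag{11}$$
This function is convex, non-increasing, and lower semicontinuous. It is finite on $[g_t(1),\infty)$ because $\ell_{t,p}(g_t(1))\le\bar c+B_t(g_t(1))$.

For $t<T$, the definition of $B_t$ at the point $g_t(p)$ gives $d_t(p)\ge d_{t+1}(p)$, and so $B_{t-1}\ge B_t$. For $t=T$ this inequality is trivial.

**Parts (ii) and (iii).** Part (ii) is clear for $t=T$. Assume it for $t$. If $p>1$ and $g_t(p)\le w$, then $w+(p-1)B_t(w)\ge d_t(p)$, that is, $\ell_{t,p}(w)\le B_t(w)$. Together with (11) and $B_{t-1}\ge B_t\ge0$, this proves (iii) for $t$.

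The same facts show that, for fixed $p$ and all $w\ge g_t(p)$,
$$B_{t-1}(w)=\max\Big\{B_t(w),\ \sup_{p'>p}\ell_{t,p'}(w)\Big\}.$$
On this interval, $w+(p-1)B_t(w)$ is non-decreasing by assumption. Each function $w+(p-1)\ell_{t,p'}(w)$ has slope $1-\frac{p-1}{p'-1}>0$. Hence $w+(p-1)B_{t-1}(w)$ is non-decreasing there. For $t\ge2$ we have $g_{t-1}(p)\ge g_t(p)$, so (ii) holds for $t-1$. □

## C Proofs of Theorems 1 and 2

### C.1 Proof of Theorem 1

*Proof.* We show by induction that $b_t\ge B_t(w_t)$, and that $x_t\ge0$ and $w_t\ge v_t$ for $t\ge1$. For $t=0$, this is (8). Assume $b_{t-1}\ge B_{t-1}(w_{t-1})$.

**Case 1: $v_t=w_{t-1}$.** Then $b_t=B_t(w_{t-1})\le B_{t-1}(w_{t-1})\le b_{t-1}$. Hence $x_t\ge0$ and $w_t\ge v_t$.

**Case 2: $v_t=g_t(p_t)>w_{t-1}$.** By (7) and (6),
$$w_{t-1}+(p_t-1)b_{t-1}\ge d_t(p_t)=v_t+(p_t-1)b_t.$$
Thus $(p_t-1)(b_{t-1}-b_t)\ge v_t-w_{t-1}>0$. Again $x_t\ge0$ and $w_t\ge v_t$.

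In both cases $b_t=B_t(v_t)\ge B_t(w_t)$, which completes the induction. Since $b_t\ge0$, the budget is respected.

We have $v_{t+1}\ge w_t\ge v_t$. Therefore $v_N\ge g_t(p_t)\ge g_N(p_t)$ for every $t\le N$. For $N\in H$, Eq. (5) gives
$$\alpha\,\mathrm{SHA}(I)=w_N-b_N\ge v_N-B_N(v_N)\ge c_N\max_{t\le N}p_t.\qquad\square$$

### C.2 Proof of Theorem 2

*Proof.* Replacing each $x_t$ by its expectation preserves feasibility and expected revenue. So we may assume that the algorithm is deterministic. In the scaled state, we claim that $b_t\ge B_t(w_t)$ after every sequence of $t\le T$ rates. This is clear for $t=T$.

Assume the claim for all lengths $s\ge t$. Fix $p_1,\dots,p_{t-1}$. Present an arbitrary rate $p_t=p$, followed by rates equal to $1$. Then $w_s=w_t$ for all $s\ge t$.

The input may stop at any $s\in H$ with $s\ge t$, and the decisions up to slot $s$ do not depend on whether it does. Hence
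$$c_sp\le r_s=w_t-b_s\le w_t-B_s(w_t)$$
for all such $s$. By (5), $w_t\ge g_t(p)$. Now (2) and Lemma 1(ii) give
$$w_{t-1}+(p-1)b_{t-1}=w_t+(p-1)b_t\ge w_t+(p-1)B_t(w_t)\ge d_t(p).$$
The state $(w_{t-1},b_{t-1})$ does not depend on $p$. So $b_{t-1}\ge B_{t-1}(w_{t-1})$ by (7), and the claim follows.

At $t=0$ the claim reads $\alpha\ge B_0(\alpha)$. By (8), $\alpha\ge\alpha^*(H,c)$. □

## D Proofs for Section 3.3

*Proof of Corollary 1.* Appendices B and C remain valid when the rates are restricted to a subset of $[1,\theta]$ containing $1$. Take the $K$ powers of $1+\varepsilon$ in $[1,\theta]$, and let $\alpha'$ be the resulting optimal ratio. Then $\alpha'\le\alpha^*(H,c)$.

Run the restricted SHA on rates rounded down to this grid. The true revenue is at least the rounded revenue, and the maximum rate shrinks by a factor of at most $1+\varepsilon$. The algorithm is thus $(1+\varepsilon)\alpha'$-competitive, and $\alpha^*(H,c)\le(1+\varepsilon)\alpha'$.

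By (11), one evaluation of $B_t$ costs $O(K)$. For $t\in H$ with $t<T$, the condition $w-B_t(w)\ge c_tp$ says that $b=w-c_tp$ is admissible in the definition of $B_t(w)$. This amounts to $K+1$ linear lower bounds on $w$. So each of the $TK$ pairs $(g_t(p),d_t(p))$ costs $O(K)$ operations. □

*Proof of Corollary 2.* Necessity follows from Theorem 2.

For sufficiency, view a deterministic algorithm as a map from finite rate sequences to $[0,1]$. These maps form a compact space in the product topology. Each budget or ratio constraint involves finitely many coordinates and defines a closed set. By Theorem 1, any finite family of constraints is satisfied by SHA for a suitable $H'$, extended by zero after $\max H'$. By compactness, some map satisfies all of them. □

*Proof of Corollary 3.* LHA gives the upper bound. Let $H=\{s_1<\dots<s_k\}$ and $s_0=0$. An algorithm for $H$ yields one for $\{1,\dots,k\}$ with the same ratio: feed it the $j$-th rate in all slots $s_{j-1}+1,\dots,s_j$, and convert the total that it converts there. Thus $\alpha^*(H)\ge\alpha_{\rm L}(k)$.

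An infinite set has subsets of every finite size, and $\alpha_{\rm L}(k)\to1+\ln\theta$. This limit is achievable without horizon information. □

## E Proofs for Section 4.1

Since $B_s$ is non-increasing in $s$, with unit weights only the next horizon matters in (5):
$$g_t(p)=\min\{w:\ w-B_s(w)\ge p\},\qquad s=\min\{s'\in H:s'\ge t\}. \tag{12}$$

For $M\ge1$, we have $-f'(x)=(x/\theta)^{1/M}/x\in(0,1)$ on $[1,\theta]$. So $h$ is strictly increasing and $1$-Lipschitz, with $h(\theta)=\theta$. The same holds for $M=0$. Both $f$ and $h$ are affine for $M\le1$ and strictly convex for $M\ge2$.

### E.1 Proof of Theorem 3

*Proof.* **Step 1: Inside the window.** We claim that, for $0\le j\le M$ and $q\in[1,\theta]$,
$$B_{T-j}(q+f_j(q))=f_j(q),\qquad g_{T-j}(q)=q+f_j(q). \tag{13}$$
The second identity follows from the first by (12), because $w-B_{T-j}(w)$ is strictly increasing where it is finite. The case $j=0$ is immediate.

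Assume (13) for some $j<M$. Then $d_{T-j}(p)=p(1+f_j(p))$. For $b=f_{j+1}(q)$ and $w=q+b$,
$$w+(p-1)b-d_{T-j}(p)=p\,\big[f_{j+1}(q)-(1-q/p)-f_j(p)\big].$$
For $j=0$, the bracket is $q/p-q/\theta\ge0$. For $j\ge1$, it equals
$$q/p+j(p/\theta)^{1/j}-(j+1)(q/\theta)^{1/(j+1)},$$
which is nonnegative by AM–GM. In both cases it vanishes at $p=q^{j/(j+1)}\theta^{1/(j+1)}\in(1,\theta]$. Hence $b$ is the minimum in (7), which proves (13) for $j+1$.

**Step 2: Before the window.** By (12) and (13), $g_t=h$ for $t\le n$, and $B_n(h(q))=f(q)$. Since $h$ is strictly increasing, iterating Lemma 1(iii) gives, for $0\le t\le n$,
$$B_t(h(q))=\sup_{q=q_t\le\dots\le q_n\le\theta}\Big\{\sum_{i=t+1}^n\frac{h(q_i)-h(q_{i-1})}{q_i-1}+f(q_n)\Big\}. \tag{14}$$
A summand with $q_i=q_{i-1}$ is read as $0$.

We have $\Gamma(x,y)=\frac{h(y)-h(x)}{y-1}+f(y)-f(x)$. So the expression in braces equals $f(q)+\sum_{i>t}\Gamma(q_{i-1},q_i)$. Substituting the case $t=1$ into
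$$\frac{d_1(q)}q=\frac{h(q)+(q-1)B_1(h(q))}q$$
and using (8) gives (9). Theorems 1–2 complete the proof. □

### E.2 Proofs of Theorem 4 and Corollary 4

For $x<y$, convexity of $f$ gives
$$\frac{y-x}{y-1}\,\big(1+yf'(x)\big)\le\Gamma(x,y)\le\frac{y-x}{y-1}\,\big(1-(y/\theta)^{1/M}\big). \tag{15}$$

*Proof of Theorem 4.* Taking $q_1=1$ in (9) gives the lower bound $1+f(1)$. Put $\delta=1-\theta^{-1/M}$. By (15), $\Gamma\le\delta$. Also,
$$f(1)-f(q)=\int_1^q\frac{(y/\theta)^{1/M}}y\,dy\ge(1-\delta)\ln q\ge(1-\delta)\Big(1-\frac1q\Big).$$
The objective in (9) is therefore at most $1+f(1)+(1-1/q_1)(n\delta-1)$. This proves equality when $n\delta\le1$.

If $n\delta>1$, take $q_i=1+\varepsilon^{n+1-i}$ and let $\varepsilon\downarrow0$. Since $f'(1)=-(1-\delta)$, Eq. (15) shows that $\Gamma(q_{i-1},q_i)\to\delta$. The objective equals $1+f(1)+\varepsilon^n(n\delta-1+o(1))$, which exceeds $1+f(1)$ for small $\varepsilon$. □

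*Proof of Corollary 4.* Repeating a rate shows that (9) is non-decreasing in $n$. Fix $q_1=q>1$. The integrand in the corollary is nonnegative and decreasing, so by (15) the sum in (9) is at most the integral. For equally spaced points from $q$ to $\theta$, Eq. (15) shows that the sum converges to the integral. The value at $q_1=1$ is covered by letting $q\downarrow1$. □

## F Proofs for Section 4.2

### F.1 Proof of Theorem 5

*Proof.* The case $M=0$ is recalled in Section 2. If $M\ge1$ and (3) holds, then $\alpha_{\rm ErL}=h(1)$, which is optimal by Theorem 4.

Assume now that $M\ge1$ and (3) fails. Then $n\ge2$ and $q_0\in(1,\theta)$. Put $a=h(q_0)$. Let $\lambda(y)=a+\sigma(y-q_0)$ be the chord of $h$ over $[q_0,\theta]$, so that $\lambda\ge h$ there. Using $\sigma(y-q_0)=\lambda(y)-a$ and $y+f(y)=h(y)$, Eq. (4) becomes
$$\sigma G(y)+f(y)\frac{\lambda(y)}{h(y)}\le a\qquad(q_0\le y\le\theta), \tag{16}$$
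with equality for some $y$.

Take a chain $q_0\le q_1\le\dots\le q_n=y$, and let $S$ be its value in (14) for $t=0$. Put $e_i=\lambda(q_i)-h(q_i)\ge0$, so that $e_0=0$. Summation by parts gives
$$E:=\sum_{i=1}^n\frac{e_i-e_{i-1}}{q_i-1}=\sum_{i=1}^{n-1}e_i\Big(\frac1{q_i-1}-\frac1{q_{i+1}-1}\Big)+\frac{e_n}{q_n-1}\ge0.$$
By AM–GM and (16),
$$S=\sigma\sum_{i=1}^n\Big(1-\frac{q_{i-1}-1}{q_i-1}\Big)+f(y)-E\le\sigma G(y)+f(y)-E\le a-E. \tag{17}$$
The first inequality is tight exactly when the numbers $q_i-1$ form a geometric progression.

**Case 1: $M=1$.** Here $\lambda=h$ and $E=0$. The geometric chain ending at a point of equality in (16) has $S=a$. Thus $B_0(a)=a$. Since $B_0$ is non-increasing, (8) gives $\alpha^*_{\rm W}=a$.

**Case 2: $M\ge2$.** We show that $S<a$ for every chain.

- If $y=q_0$, then $S=f(q_0)<a$.
- If the progression is not geometric, the first inequality in (17) is strict.
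- Otherwise $q_0<q_1<q_2\le\theta$. Strict convexity gives $e_1>0$, and so $E>0$.

The set of chains is compact, and $S$ is continuous on it because $q_0>1$. Hence $B_0(a)<a$. The function $B_0$ is convex and finite on $[h(1),\infty)$, so it is continuous at $a>h(1)$. Some $a'<a$ therefore satisfies $B_0(a')\le a'$, and $\alpha^*_{\rm W}<a$.

Finally, for $\theta\ge4$ we have $f(1)\le\ln\theta<(\theta-1)/2$. So (3) fails for every $n\ge2$. □

### F.2 Proof of Theorem 6

*Proof.* Put $\Lambda=\ln\theta$. For fixed $x\ge1$, Taylor expansion gives
$$f(x)=M\big(1-e^{-(\Lambda-\ln x)/M}\big)=\Lambda-\ln x-D+o(1). \tag{18}$$

**SHA.** Let $a=\Lambda-\ln(D-1)$. By (18), $h(D)=\Lambda-\ln D+o(1)<a$ for large $\theta$. As $h$ is $1$-Lipschitz, each summand in (14) is at most $\ln\frac{q_i-1}{q_{i-1}-1}$. Also, $f(y)\le\ln(\theta/y)$. Hence
$$B_0(a)\le B_0(h(D))\le\sup_{D\le y\le\theta}\Big\{\ln\frac{y-1}{D-1}+\ln\frac\theta y\Big\}\le a.$$
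By (8), $\alpha^*_{\rm W}\le a$.

**LHA.** We have $0\le1+\Lambda-\alpha_{\rm L}(N^+)\le\Lambda^2/(2(N^+-1))\to0$.

**ErLHA.** For large $\theta$, condition (3) fails, so (4) holds. We claim that $q_0\to\infty$. Otherwise $q_0\le Q$ along a sequence $\theta\to\infty$, for some constant $Q>1$.

Fix $y>Q$. By (18) and the monotonicity of $h$, each of $h(q_0)$, $h(y)$, and $f(y)$ is $\Lambda+O(1)$. Thus $\sigma\to1$. Moreover,
$$G(y)\ge n\Big[1-\Big(\frac{Q-1}{y-1}\Big)^{1/n}\Big]\to\ln\frac{y-1}{Q-1}.$$
Eq. (4) implies $\sigma[G(y)h(y)+f(y)(y-Q)]\le y\,h(q_0)$. Dividing by $\Lambda$ and passing to the limit gives $\ln\frac{y-1}{Q-1}\le Q$. This is false for large $y$, which proves the claim.

For every fixed $Q$ and all large $\theta$, we now have
$$\alpha_{\rm ErL}\ge h(Q)=\Lambda-D+Q-\ln Q+o(1).$$
Since $Q$ is arbitrary, $\alpha_{\rm ErL}-\Lambda\to\infty$. □

## G Proofs for Section 5

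### G.1 Proof of Theorem 7

*Proof.* **Step 1: The functions $z_j$.** We show by induction that $z_j$ is $C^1$, that $z_j'\ge1$ and $z_j(\theta)=\theta$, and that $z_j\to-\infty$ at the left end of its domain. This is clear for $j=0$.

Given these properties for $j$, the point $u_j$ exists, is unique, and is interior to the domain of $z_j$. Since $z_j(v)-1=O(v-u_j)$, the integral in (10) diverges as $w\downarrow u_j$. Also, $z_{j+1}'=1+1/(z_j-1)$. This gives the properties for $j+1$.

In particular, $z_k$ has a unique zero $\zeta$. Put $C_j(w)=w-z_j(w)$. Starting from $C_1\ge0=C_0$, induction in (10) gives $C_{j+1}\ge C_j$ on $(u_j,\theta]$.

**Step 2: Upper bound.** Write $H=\{t_{k-1}<\dots<t_0\}$ and $t_k=0$. We claim that $B_{t_j}\le C_j$ on the domain of $z_j$, for $0\le j\le k$. For $j=0$, both sides vanish.

Assume the claim for some $j<k$, and put $Z_j(w)=w-B_{t_j}(w)\ge z_j(w)$. For $t_{j+1}<t\le t_j$, Eq. (12) gives
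$$g_t(p)=\min\{w:Z_j(w)\ge p\}\le z_j^{-1}(p)\le\theta. \tag{19}$$
In particular, $g_t(1)\le u_j$.

We show that $B_t\le C_{j+1}$ on $(u_j,\theta]$, for $t$ decreasing from $t_j$ to $t_{j+1}$. At $t=t_j$, this follows from $C_j\le C_{j+1}$. Assume it for some $t>t_{j+1}$. Let $w\in(u_j,\theta]$, and let $p$ satisfy $v:=g_t(p)>w$. By (19), $1<z_j\le p$ on $[w,v]$. Therefore
$$\ell_{t,p}(w)=\frac{v-w}{p-1}+B_t(v)\le\int_w^v\frac{dy}{z_j(y)-1}+C_{j+1}(v)=C_{j+1}(w).$$
Lemma 1(iii) now gives $B_{t-1}(w)\le C_{j+1}(w)$. This proves the claim.

For $j=k$, we obtain $B_0(\zeta)\le C_k(\zeta)=\zeta$. Hence $\alpha^*(H)\le\zeta$.

**Step 3: Lower bound.** Let all differences $t_j-t_{j+1}$ tend to infinity. We claim that $B_{t_j}\to C_j$ pointwise on the domain of $z_j$. This is clear for $j=0$. Assume it for some $j<k$.

For $v\in(u_j,\theta]$, the rate $p=Z_j(v)$ lies in $(1,\theta]$. By (19), it satisfies $g_t(p)=v$ for $t_{j+1}<t\le t_j$. So (7) gives
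$$B_{t-1}(w)\ge\frac{v-w}{Z_j(v)-1}+B_t(v).$$
Fix a partition $u_j<w=v_0<\dots<v_m=\theta$. Once $t_j-t_{j+1}\ge m$, applying this inequality $m$ times yields
$$B_{t_{j+1}}(w)\ge\sum_{i=1}^m\frac{v_i-v_{i-1}}{Z_j(v_i)-1}\longrightarrow\sum_{i=1}^m\frac{v_i-v_{i-1}}{z_j(v_i)-1}.$$
Refining the partition gives $\liminf B_{t_{j+1}}(w)\ge C_{j+1}(w)$. Together with Step 2, this proves the claim.

For $w\in(u_{k-1},\zeta)$, we have $C_k(w)>w$. So eventually $B_0(w)>w$, and then $\alpha^*(H)>w$. Thus $\alpha^*(H)\to\zeta$ and $\alpha_k=\zeta$. □

### G.2 Proof of Theorem 8

*Proof.* On $(u_j,\theta]$, we have $1\le z_j'\le z_j/(z_j-1)$. This is clear for $j=0$. For $j\ge1$, it follows from $z_j'=1+1/(z_{j-1}-1)$ and $z_{j-1}\ge z_j$. Equivalently,
$$\frac{z_j'}{z_j}\le\frac1{z_j-1}\le\frac{z_j'}{z_j-1}.$$
Integrating from $w$ to $\theta$ gives
$$\ln\frac\theta{z_j(w)}\le C_{j+1}(w)\le\ln\frac\theta{z_j(w)-1}. \tag{20}$$

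Put $\Delta=\ln\theta-\alpha_k$ and
$$y_j=\ln\theta-C_j(\alpha_k)=z_j(\alpha_k)+\Delta\qquad(0\le j\le k).$$
Then $y_0=\ln\theta$, $y_k=\Delta$, and $y_j\ge\Delta$ for all $j$. By Corollary 3, $\Delta\ge-1$. For $j<k$ we have $\alpha_k>u_j$, so (20) gives
$$e^{y_{j+1}}+\Delta\le y_j\le e^{y_{j+1}}+\Delta+1. \tag{21}$$
Consequently,
$$e^{y_{j+1}}-1\le y_j\le e^{y_{j+1}}+y_{j+1}+1.$$
If $y_j\to\infty$, these bounds force $y_{j+1}\to\infty$ and $y_{j+1}=\ln y_j+o(1)$. Induction from $y_0=\ln\theta$ yields $\Delta=\ln^{(k+1)}\theta+o(1)$.

For the last assertion, suppose that $\Delta>0$. Then (21) gives $0<y_{j+1}\le\ln y_j$. Hence $\ln^{(j+1)}\theta\ge y_j>0$ for $0\le j\le k$, which means that $\ln^*\theta>k$. □
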